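# Reconstruction of random neuronal sequences from pairwise biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias-count matrix of a neuronal sequence records how often a spike of each neuron precedes a spike of each other neuron. We determine how much of a uniformly random sequence of $\ell$ spikes on $n$ neurons survives in this matrix. As $n\to\infty$, the fraction of the entropy that survives is $\min\{1,n^2/(4\ell)\}+o(1)$. Pairwise biases therefore retain asymptotically all of the information in such a sequence up to a sharp threshold of $n^2/4$ spikes.

We also invert the bias matrix approximately in polynomial time, using a recurrent network that replays the sequence. For an absolute constant $\kappa$ and $n\le\ell\le n^2/(\log n)^{\kappa}$, the algorithm with high probability locates every spike to within $(\ell/n)(\log n)^\kappa$ positions. If also $\ell\le n^{3/2}/(\log n)^{\kappa+1}$, it recovers all but $o(\ell)$ entries exactly.

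# 1 Sequential information in pairwise biases

## 1.1 Neuronal sequences

Neurons in the hippocampus fire in sequences, and similar orders of firing recur on very different timescales [1]. To compare such events, Roth [2] discards the spike times and treats a sequence as a word $\mathbf s=s_1\cdots s_\ell$ on the neuron set $[n]$. He summarizes this word by its *bias-count matrix* $C(\mathbf s)$, with entries
$$c_{ij}=|\{(u,v):u<v,\ s_u=i,\ s_v=j\}|.$$
He shows that the matrix determines the center of mass of every neuron, so it is at least as informative as the usual neuronal template. He also raises the problem of describing the sequences that share a given matrix, and he suggests that recurrent networks could generate sequences from biases.

It is natural to expect that the matrix keeps only general tendencies. Each entry adds up comparisons from the entire sequence and says nothing about where they occurred. For a uniformly random sequence on many neurons, this expectation turns out to be wrong.

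## 1.2 Earlier work

In combinatorics on words, words with equal bias-count matrices are called 2-binomially equivalent, or are said to have the same 2-deck. For a *fixed* alphabet there are only $\Theta(\ell^{n^2-1})$ equivalence classes [3, 4], so almost all information about a long word is lost. These estimates do not address an alphabet that grows with the word.

Apart from its diagonal, $C(\mathbf s)$ is also the second level of the signature of a lattice path. Signature inversion has relied on higher levels. Lyons and Xu [5] use a number of levels that grows with the path. Pfeffer, Seigal, and Sturmfels [6] use the third level, because continuous families of paths share their first two levels. We use only the second level, together with the discreteness of spikes.

Our algorithm borrows two general ideas. Asymmetric recurrent networks can step through stored sequences [7], and decoding can spread as a front from a boundary, as in spatially coupled compressed sensing [8].

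## 1.3 Summary of paper

Chapter 2 states the threshold theorem (Theorem 2.4) and proves its upper bound on entropy. Chapter 3 proves the matching lower bound by refining the spike times one scale at a time. Chapter 4 constructs the network and proves the reconstruction results (Theorem 4.2 and Corollary 4.6).

Throughout, $\mathbf s$ is uniformly distributed on $[n]^\ell$, its matrix is known exactly, and $m:=\ell/n$. Logarithms are natural and $H$ is Shannon entropy. Unmarked norms are Euclidean or operator norms. "With high probability" means with probability tending to $1$ as $n\to\infty$.

# 2 Sequences with equal biases

## 2.1 Bias classes

Let $c_i$ be the number of spikes of neuron $i$. For $\ell\ge2$ the matrix determines these counts, since $\sum_j(c_{ij}+c_{ji})=(\ell-1)c_i$. Conversely, the counts and the differences $A_{ij}:=c_{ij}-c_{ji}$ determine the matrix.

**Definition 2.1.** The *bias class* of $\mathbf s$ is $\mathcal F(\mathbf s):=\{\mathbf s'\in[n]^\ell:C(\mathbf s')=C(\mathbf s)\}$.

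**Example 2.2.** The sequences $123421$ and $213412$ lie in the same class. In general, one may flip an adjacent pair $ij$ together with a disjoint adjacent pair $ji$ [2]. By the birthday paradox, such pairs exist with high probability once $\ell/n\to\infty$. Perfect reconstruction is then impossible.

These flips change very little of a sequence, which leaves the main question open.

**Question 2.3.** How large is a typical bias class?

**Theorem 2.4.** *Let $\ell=\ell(n)\ge2$, and let $\mathbf s$ be uniform on $[n]^\ell$. As $n\to\infty$, the following hold.*

1. $\displaystyle \frac{H(C(\mathbf s))}{H(\mathbf s)}=\min\Big\{1,\frac{n^2}{4\ell}\Big\}+o(1).$
2. *With high probability, $|\mathcal F(\mathbf s)|=n^{\max\{0,\ \ell-n^2/4\}+o(\ell)}$.*
3. *Fix $\epsilon>0$. Then $H(s_1\mid C(\mathbf s))$ is $o(\log n)$ if $\ell\le(\frac14-\epsilon)n^2$, and it is $(1-o(1))\log n$ if $\ell\ge(\frac14+\epsilon)n^2$.*

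The constant has a simple explanation. Improving our knowledge of every spike time by a factor $K$ requires $\ell\log K$ units of information. The same improvement shrinks the unexplained part of each $A_{ij}$ by a factor $\sqrt K$, so the matrix can supply about $\binom n2\log\sqrt K$ units. Supply and demand balance at $\ell=n^2/4$, at every scale. The difficulty is to show that almost none of the supply is wasted.

## 2.2 Blocks of time

Generate $\ell$ independent spikes, each with a uniform neuron and a uniform time in $[0,1]$. Reading the neurons in order of time gives $\mathbf s$. We name the spikes of each neuron in order of generation, and we write $a\in j$ when $a$ is a spike of neuron $j$. Given the counts, the times $t_a$ are independent and uniform, and
$$A_{ij}=\sum_{b\in i,\ a\in j}\operatorname{sign}(t_a-t_b).$$

**Definition 2.5.** Divide $[0,1]$ into $R$ equal *blocks*. The *block map* $r$ sends each spike to its block; knowing $r$ includes knowing the counts. The *block table* lists the number $Y_i(q)$ of spikes of neuron $i$ in block $q$. We write $A^R_{ij}$ for the sum above with times replaced by blocks.

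The difference $A_{ij}-A_{ij}^R$ is a sum of centered terms, one for each pair of spikes. A term is nonzero with probability $1/R$. Terms from disjoint pairs are independent, and two terms sharing one spike have covariance at most $1/R^2$. Hence
$$\mathbb E(A_{ij}-A^R_{ij})^2\le m^2/R+2m^3/R^2.\tag{2.1}$$

**Lemma 2.6.** *If $\ell=O(n^2)$, then some set of at most $n^{n^2/4+o(n^2)}$ matrices contains $C(\mathbf s)$ with high probability. In particular, $H(C(\mathbf s))\le(\frac14+o(1))n^2\log n$.*

*Proof.* Take $R=n$. There are $e^{O(n^2)}$ block tables, and each determines the counts and $A^R$. By (2.1), with high probability $\sum_{i<j}(A_{ij}-A^R_{ij})^2\le n^3\log n$. A volume bound shows that this ball has at most $O(\sqrt{n\log n})^{\binom n2}$ integer points. The exceptional event adds at most $\log 2+o(\ell\log n)$ to the entropy. ∎

# 3 Refining the spike times

## 3.1 Sums of random vectors

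We will need to show that a sum of about $n$ sparse vectors in $\mathbb R^n$ is about as unlikely to be small as a Gaussian vector is. We will know little about the signs of these vectors, so the following lemma assumes no independence among coordinates.

**Lemma 3.1.** *Fix $B\ge1$, $\rho\in(0,1]$, and a sequence $\delta=\delta(n)\to0$. Let $v$ be a finitely supported random vector in $\mathbb R^d$, where $d\le n$, such that*

- *(a) $\|v\|^2\le B$, and $\mathbb E\,v(i)^2\le B/n$ for every $i$;*
- *(b) $\mathbb E|v^TPv|\le\delta\|P\|$ for every symmetric $P$ with zero diagonal;*
- *(c) $\mathbb P(|\langle v,w\rangle|>\delta)\le\delta/n$ for every $w$ in the support of $v$.*

*Let $v_1,\dots,v_c$ be independent copies, where $c\le n$. Let $\mathcal E$ be the event that $\sum_av_a(i)^2\le1$ for every $i$ and $\sum_a\|v_a\|^2\ge T$. Then, for $n$ large in terms of $B$, $\rho$, and $\delta(\cdot)$,*
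$$\mathbb E\Big[\exp\Big(-\frac{\|\sum_av_a\|^2}{2\rho^2}\Big);\mathcal E\Big]\le e^{4n}\rho^T.$$

*Proof.* We may assume $T\le n$, since otherwise $\mathcal E$ is empty.

*Removing large directions.* Let $\Gamma=\mathbb E\,vv^T$, and let $Q$ project onto its eigenvectors with eigenvalue above $2B/n$. By (a) and (b),
$$\operatorname{tr}(Q\Gamma)\le2\delta+\tfrac Bn\operatorname{tr}Q\le2\delta+\tfrac12\operatorname{tr}(Q\Gamma).$$
Thus $\mathbb E\|Qv\|^2\le4\delta$. Put $u=(I-Q)v$ and $u_a=(I-Q)v_a$, so that $\|\mathbb E\,uu^T\|\le2B/n$.

*Removing exceptional vectors.* Fix $\eta>0$ with $\eta B\log(1/\rho)\le1$. Call $a$ exceptional if $\|Qv_a\|>\delta^{1/4}$ or $\sum_{b<a}\langle u_a,u_b\rangle^2>\Lambda$. Given the earlier vectors, this has probability at most $4\sqrt\delta+2B^2/\Lambda$. For a large constant $\Lambda$, the probability of more than $\eta n$ exceptional indices is therefore at most $\rho^n$.

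Outside this event, $\mathcal E$ implies that the set $J$ of remaining indices satisfies
$$\max_{a\in J}\|Qv_a\|\le\delta^{1/4},\qquad \max_i\sum_{a\in J}v_a(i)^2\le1,$$
$$\sum_{a\in J}\|v_a\|^2\ge T-\eta Bn,\qquad\|S\|_F^2\le(2\Lambda+B^2)n,$$
where $S:=\sum_{a\in J}u_au_a^T$. Call these four conditions $\mathcal E_J$. They involve only the vectors indexed by $J$. Sum over the at most $2^n$ sets $J$, and condition on the other vectors. It then suffices to show, for fixed $J$ and $z$, that
$$\mathbb E\big[e^{-\|\sum_{a\in J}u_a-z\|^2/(2\rho^2)};\mathcal E_J\big]\le e^{3n}\rho^T.\tag{3.1}$$

*A change of measure.* The idea is that knowing the sum helps to predict the summands when they are revealed in random order. Take $g\sim\mathcal N(0,\rho^2I)$ and uniform $p_a\in[0,1]$ for $a\in J$, all independent. From now on, all indices range over $J$. Define
$$y_a=(1-p_a)(z+g)-\sum_{b:\,p_b>p_a}u_b,\qquad L_a(w)=\frac{\langle y_a,w\rangle-\|w\|^2/2}{p_a+\rho^2}.$$
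For a large constant $M$, let $f_a(w)=\exp\min\{L_a(w),M\}$. Let $Z_a$ be the average of $f_a(u)$ over a fresh copy $u$. Revealing the vectors in decreasing order of $p_a$ shows that $W:=\prod_af_a(u_a)/Z_a$ has expectation $1$.

Now fix vectors satisfying $\mathcal E_J$. Let $\bar{\mathbb E}$ average over the $p_a$ and over a shifted $g$, defined by $z+g=\sum_au_a+g'$ with $g'\sim\mathcal N(0,\rho^2I)$. Changing measure and applying Jensen's inequality gives
$$\mathbb E_{g,p}W\ge\exp\Big(\bar{\mathbb E}\log W-\frac{\|\sum_au_a-z\|^2}{2\rho^2}\Big).$$
So (3.1) follows once we show that $\bar{\mathbb E}\log W\ge T\log(1/\rho)-3n$.

Under the shifted law, given $p_a=p$, we have
$$y_a=(1-p)(g'+u_a)+\sum_{b\ne a}(\xi_b-p)u_b,\tag{3.2}$$
where the $\xi_b$ are independent Bernoulli variables of mean $p$. Therefore
$$\bar{\mathbb E}L_a(u_a)=\|u_a\|^2\int_0^1\frac{1/2-p}{p+\rho^2}\,dp\ge\|u_a\|^2\big(\log(1/\rho)-1\big).$$
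Also $\sum_a\bar{\mathbb E}L_a(u_a)^2=O(n+\|S\|_F^2)=O(n)$, so for large $M$ the truncation costs at most $n/2$ in total. Since $T-\eta Bn-o(n)\le\sum_a\|u_a\|^2\le n$, we obtain
$$\sum_a\bar{\mathbb E}\log f_a(u_a)\ge T\log(1/\rho)-\tfrac52n-o(n).$$
It remains to show that $\bar{\mathbb E}Z_a\le1+o(1)$, uniformly in $a$.

*The normalizing constants.* We claim that a fresh $u$ satisfies, with probability $1-o(1)$,
$$\max_b|\langle u_b,u\rangle|=o(1)\qquad\text{and}\qquad u^TSu\le\|u\|^2+o(1).\tag{3.3}$$
The first statement follows from (c) and $\langle u_b,u\rangle=\langle v_b,v\rangle-\langle Qv_b,v\rangle$.

For the second, write $S=S_0+S_1$, where $S_1$ is the spectral part with eigenvalues above $\delta^{-1/2}$. Then $\operatorname{tr}S_1\le\delta^{1/2}\|S\|_F^2=o(n)$, so $\mathbb E\,u^TS_1u=o(1)$. By (b), the quantity $u^TS_0u=v^TS_0v$ differs from $\sum_i(S_0)_{ii}v(i)^2$ by $o(1)$ in mean. Furthermore $(S_0)_{ii}\le S_{ii}$, and
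$$\sum_i(S_{ii}-1)_+\le\sum_b\|u_b-v_b\|\,\|u_b+v_b\|=o(n).$$
By (a), $\sum_iS_{ii}v(i)^2$ therefore exceeds $\|v\|^2$ by $o(1)$ in mean. Since $\mathbb E(\|v\|^2-\|u\|^2)\le4\delta$, the claim follows.

For $u$ satisfying (3.3), equation (3.2) and the bound $\mathbb E\,e^{(\xi_b-p)x}\le\exp(p(e^x-1-x))$ give
$$\bar{\mathbb E}\Big[\exp\frac{\langle y_a,u\rangle}{p+\rho^2}\ \Big|\ p_a=p\Big]\le\exp\Big(\frac{\|u\|^2}{2(p+\rho^2)}+o(1)\Big).$$
Thus $\bar{\mathbb E}f_a(u)\le1+o(1)$ for these $u$. The other $u$ contribute at most $o(1)e^M=o(1)$ to $\bar{\mathbb E}Z_a$. ∎

## 3.2 Typical blocks

In this section and the next, fix $0<\alpha<1/4$, $0<\epsilon<1/2$, and an integer $K\ge16$. Let
$$\ell=\lfloor\alpha n^2\rfloor,\qquad n^{1+\epsilon}\le R\le n^{2-\epsilon},\qquad D=\ell/R,\qquad\mu=m^2/R.$$
Then $\mu\sim\alpha D$, and $D$ lies between constant multiples of $n^\epsilon$ and $n^{1-\epsilon}$.

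**Lemma 3.2.** *For some $\delta\to0$, the block map has the following properties with high probability.*

1. *Every count satisfies $|c_i-m|\le m^{2/3}$, every block has at most $2D$ spikes, and $Y_i(q)\le4/\epsilon$ for all $i,q$.*
2. *$\sum_qY_i(q)Y_j(q)\le2\mu$ for $i\ne j$, and $\sum_iY_i(q)Y_i(q')\le\delta D$ for $q\ne q'$.*
3. *Every symmetric $P$ with zero diagonal satisfies*
$$\frac1R\sum_q\max_v|v^TPv|\le\delta D\|P\|,$$
*where the $q$-th maximum is over $v\in[-1,1]^n$ supported on the neurons active in block $q$.*

*Proof.* The first two assertions in (1) are Chernoff bounds. The third holds because $\mathbb P(Y_i(q)>4/\epsilon)\le(m/R)^{4/\epsilon}\le n^{-4}$. Part (2) follows from Bernstein's inequality, after conditioning on neuron $j$ or on block $q$, respectively. The summands are then bounded by $4/\epsilon$, and the means are $(1+o(1))\mu$ and $O(D^2/n)$.

For (3), condition on the block sizes, all at most $2D$. The neurons of the spikes are still independent and uniform. Fix $\eta\in(0,1)$ and $P$ with $\|P\|\le1$. Since $v^TPv$ is affine in each coordinate, we need only consider signs on the active neurons.

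Fix a block and a sign for each of its spikes. Starting from $v=0$, reveal the neurons one at a time, skipping repetitions. Set a new neuron $i$ aside if $|(Pv)_i|>\eta$; otherwise put the prescribed sign in coordinate $i$ of $v$. Since $\|Pv\|^2\le2D$, each step sets a neuron aside with probability at most $2D/(\eta^2n)=o(1)$. The probability that more than $\eta^2D$ neurons are set aside is thus $e^{-\omega(D)}$. This survives a union bound over the at most $2^{2D}$ choices of signs.

Outside this event, the final vector has $|v^TPv|\le4\eta D$. Restoring the neurons that were set aside changes this by at most $2\sqrt{2D}\cdot\eta\sqrt D+\eta^2D\le4\eta D$. Hence the maximum for the block exceeds $8\eta D$ with probability $e^{-\omega(D)}$.

The blocks are independent, so more than $\eta R$ of them fail with probability $e^{-\omega(n^2)}$. Each maximum is at most $2D$, so otherwise the average is at most $10\eta D$. Finally, take a union bound over an $\eta$-net of the matrices $P$ in operator norm, of size at most $(3/\eta)^{n^2}$. This gives the bound $12\eta D$ for all $\|P\|\le1$. Let $\eta$ tend to zero slowly. ∎

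Call such a block map *typical*. Now divide each block into $K$ equal parts, and let $x(a)\in[K]$ label the part containing spike $a$. For any labeling $x$, put
$$N_i^x(q,k):=\sum_{b\in i:\ r(b)=q}\operatorname{sign}(k-x(b)),\qquad A^{[x]}_{ij}:=\sum_{a\in j}N^x_i(r(a),x(a)).$$
The matrix $A^{[x]}$ is skew-symmetric, and the true labeling satisfies $A^{RK}=A^R+A^{[x]}$.

**Definition 3.3.** Given $r$, a labeling $x$ is *balanced* if, for every neuron $j$ and all coefficients $\sigma_a\in[-1,1]$,
$$\sum_{i\ne j}\Big|\sum_{a\in j}\sigma_a\Big(N_i^x(r(a),x(a))-\frac{c_i}{R}\cdot\frac{2x(a)-K-1}{K}\Big)\Big|\le\frac{n\mu}{\log n}.$$

**Lemma 3.4.** *The true labeling is balanced with high probability.*

*Proof.* Condition on the counts and on the spikes of $j$, assuming that they obey Lemma 3.2(1). By convexity we may take $\sigma_a=\pm1$. Replace each absolute value by a fixed sign. The result is a sum of independent, centered, bounded terms, one for each spike of the other neurons. Its variance is $O(\ell m/R)=O(n\mu)$. Bernstein's inequality bounds the failure probability by $\exp(-\Omega(n\mu/\log^2n))$, and there are at most $n4^n$ choices of $j$ and of the signs. ∎

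## 3.3 A single refinement

Without the matrix, the labeling $x$ has entropy $\ell\log K$. Below the threshold, the matrix removes nearly all of it.

**Proposition 3.5.** *For $n$ sufficiently large, $H(x\mid r,C(\mathbf s))=O(n^2\log\log K)$. The implied constant depends on $\alpha$ and $\epsilon$, but not on $K$.*

*Proof.* For a second labeling $x'$, define
$$\mathcal D(x,x')=\frac K\mu\sum_{i<j}\big(A^{[x]}_{ij}-A^{[x']}_{ij}\big)^2.$$
Let $\mathcal G$ be the event that $r$ is typical and $x$ is balanced. We will show that
$$\mathbb E\Big[\sum_{x'\text{ balanced}}e^{-\mathcal D(x,x')};\mathcal G\Big]\le(\log K)^{O(n^2)}.\tag{3.4}$$

First we see why this suffices. Let $x'$ be a conditionally independent copy of $x$ given $(r,C)$. Then
$$H(x\mid r,C)=H(x'\mid r,C,x)\le H(x'\mid r,x).$$
The matrix $A-A^R$ is determined by $(r,C)$. By (2.1) with $RK$ blocks, both $A^{[x]}$ and $A^{[x']}$ approximate it with mean squared error $O(\mu/K)$ per entry. Thus $\mathbb E\,\mathcal D(x,x')=O(n^2)$. Now compare the law of $x'$ given $(r,x)$ with the distribution proportional to
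$$\mathbf 1_{\mathcal G}\,\mathbf 1_{\{x'\text{ balanced}\}}\,e^{-\mathcal D(x,x')}+K^{-\ell}.$$
Entropy is at most cross-entropy, so (3.4), Jensen's inequality, and Lemmas 3.2 and 3.4 give
$$H(x'\mid r,x)\le O(n^2\log\log K)+O(n^2)+o(\ell\log K).$$

*Grouping the labelings.* To prove (3.4), condition on counts obeying Lemma 3.2(1). To each labeling $x'$ associate the numbers
$$k_j=\max\Big\{1,\Big\lfloor\frac1{c_j}\sum_{a\in j}|x(a)-x'(a)|\Big\rfloor\Big\}.$$
There are at most $K^n$ such lists. Fix one, and rename the neurons so that $k_1\le\dots\le k_n$.

Now draw each $x'(a)$, for $a\in j$, independently with probability proportional to $\exp(-|x'(a)-x(a)|/k_j)$. The normalizing constant is at most $3k_j$. So every labeling with the chosen list has probability at least $\prod_j(3e^2k_j)^{-c_j}$. The contribution of this list to (3.4) is therefore at most
$$\prod_j(3e^2k_j)^{c_j}\cdot\mathbb E[e^{-\mathcal D};\mathcal G'],\tag{3.5}$$
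where $\mathcal G'$ is the event that $\mathcal G$ holds and that $x'$ is balanced and has the chosen list. The triples $\omega_a=(r(a),x(a),x'(a))$ are now independent, and they are identically distributed within each neuron.

*Revealing one neuron.* Suppose that the triples of neurons $1,\dots,j-1$ are known and can be completed to an outcome in $\mathcal G'$. For a triple $\omega=(q,k,k')$, define $U(\omega)\in\mathbb Z^{j-1}$ by
$$U(\omega)_i=N_i^x(q,k)-N_i^{x'}(q,k').$$
Column $j$ contributes the factor
$$\Psi_j=\exp\Big(-\frac K\mu\Big\|\sum_{a\in j}U(\omega_a)\Big\|^2\Big)$$
to $e^{-\mathcal D}$. Let $\mathcal G'_j$ be the event that the first $j$ neurons can still be completed to an outcome in $\mathcal G'$. We claim that, conditionally on the earlier neurons,
$$\mathbb E[\Psi_j;\mathcal G'_j]\le(\log K)^{O(n)}\,k_j^{-(j-1)/2}.\tag{3.6}$$

This is trivial if $k_j=1$, so let $k_j\ge2$. Put $E_i=\sum_{a\in j}U(\omega_a)_i^2$. On $\mathcal G_j'$, typicality gives $E_i\le32\mu/\epsilon$. For a lower bound, apply the balance of both labelings with $\sigma_a=\operatorname{sign}(x(a)-x'(a))$. Since the entries of $U$ are integers,
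$$E_i\ge\sum_{a\in j}\sigma_aU(\omega_a)_i\ge\frac{2c_ic_jk_j}{RK}-\mathrm{err}_i,\qquad\sum_i|\mathrm{err}_i|\le\frac{2n\mu}{\log n}.$$
Thus $E_i\ge\mu k_j/K$ for all but $o(n)$ indices $i<j$.

Give the remaining indices weight $w_i=0$. For the others, choose $w_i^{-2}$ from the progression $(\mu k_j/K)(1+1/\log K)^h$, $h\ge0$, so that
$$1-1/\log K\le w_i^2E_i\le1.$$
Only $O(\log^2K)$ values of $h$ are needed, so there are $(\log K)^{O(n)}$ possible weight vectors.

Fix one of them, and set $v(i)=w_iU(\omega)_i$ for a random triple $\omega$ of neuron $j$. This vector is supported on the neurons active in a uniformly random block, and its entries are $O_K(D^{-1/2})$. Parts (1) and (3) of Lemma 3.2 give hypotheses (a) and (b) of Lemma 3.1. Part (2) gives (c), because a given block is chosen with probability $1/R=o(1/n)$.

Since $w_i^2\le K/(\mu k_j)$, we have $\Psi_j\le\exp(-k_j\|\sum_av_a\|^2)$. Apply Lemma 3.1 with
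$$\rho=k_j^{-1/2},\qquad T=j-1-n/\log K-o(n).$$
As $k_j\le K$, we have $\rho^T\le e^nk_j^{-(j-1)/2}$. Summing over the weight vectors proves (3.6).

*Combining the neurons.* Applying (3.6) successively bounds (3.5) by
$$(\log K)^{O(n^2)}\prod_jk_j^{\,c_j-(j-1)/2}.$$
Because $\alpha<1/4$, every $c_j$ is at most $(n-1)/4$. The numbers $(n-1)/4-(j-1)/2$ decrease with $j$ and sum to zero, while $\log k_j$ is nonnegative and nondecreasing. By Chebyshev's sum inequality, the product is at most $1$. Summing over the $K^n$ lists proves (3.4). ∎

## 3.4 The threshold

We can now pass through all of the scales.

*Proof of Theorem 2.4.* First let $\ell=\lfloor\alpha n^2\rfloor$ with $\alpha<1/4$. Let $r_h$ be the block map for $R_h=\lceil n^{1+\epsilon}\rceil K^h$ blocks, and let $h_1$ be the first index with $R_{h_1}>n^{2-\epsilon}$. Given its block table, $r_0$ is independent of $\mathbf s$. Hence
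$$H(\mathbf s\mid C)\le\log\binom{nR_0+\ell}{\ell}+\sum_{h<h_1}H(r_{h+1}\mid r_h,C)+H(\mathbf s\mid r_{h_1}).$$
The first term is at most $\epsilon\ell\log n+O(\ell)$. So is the last, since specifying the order within the blocks costs at most $\ell\log(1+\ell/R_{h_1})$ on average. By Proposition 3.5, the middle term is
$$O\Big(n^2\log n\cdot\frac{\log\log K}{\log K}\Big).$$
Let $n\to\infty$, then $K\to\infty$, and then $\epsilon\to0$. This gives
$$H(\mathbf s\mid C)=o(n^2\log n)\qquad\text{for each fixed }\alpha<1/4.\tag{3.7}$$

For other lengths we use the concavity of entropy along a random walk, as in [9]. Let $\phi(\ell)$ be the joint entropy of the counts and the matrix at length $\ell$. Given $s_1$, these data for $\mathbf s$ and for $s_2\cdots s_\ell$ determine each other. So $\phi(\ell)-\phi(\ell-1)$ is the mutual information between $s_1$ and the data at length $\ell$. The data at length $\ell+1$ are computed from those at length $\ell$ and an independent spike, so this mutual information cannot increase. Thus $\phi$ is nondecreasing and concave, with $\phi(0)=0$.

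For $\ell\le\alpha n^2$, concavity and (3.7) give $\phi(\ell)=(1-o(1))\ell\log n$. Monotonicity, with $\alpha\uparrow1/4$, gives the lower bound in (1) for larger $\ell$. The upper bound follows from Lemma 2.6 when $\ell=O(n^2)$, and then from concavity when $\ell/n^2\to\infty$. For (3), compare the increment $\phi(\ell)-\phi(\ell-1)=\log n-H(s_1\mid C)$ with the average slope of $\phi$ between $n^2/4$ and $(\frac14\mp\epsilon)n^2$.

For (2), we may pass to a subsequence along which $\ell/n^2$ converges in $[0,\infty]$. By (1), the mean of $\log_n|\mathcal F(\mathbf s)|$ is $\max\{0,\ell-n^2/4\}+o(\ell)$. This variable lies in $[0,\ell]$, which settles the limits $0$ and $\infty$. For any other limit, let $\mathcal M$ be the set from Lemma 2.6. Sequences whose matrix lies in $\mathcal M$ and whose class has size below $n^{\ell-1}/|\mathcal M|$ have total probability at most $1/n$. This gives the lower bound with high probability. The matching mean then forces the upper bound. ∎

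# 4 Replaying a sequence

Theorem 2.4 shows that the information is present, but its proof gives no way to extract it.

**Question 4.1.** Can the individual spikes be located efficiently from the bias matrix?

**Theorem 4.2.** *There are an absolute constant $\kappa$ and a polynomial-time algorithm with the following property. Let $n\le\ell\le n^2/(\log n)^\kappa$, and let $\mathbf s$ be uniform on $[n]^\ell$. Given $C(\mathbf s)$, the algorithm estimates the position of the $k$-th spike of neuron $i$ for all $i$ and all $k\le c_i$. With high probability, every estimate has error at most $(\ell/n)(\log n)^\kappa$.*

## 4.1 A recurrent network

Let $c$ be the vector of counts, let $\Pi=I-\frac1n\mathbf 1\mathbf 1^T$, and put
$$M:=\Pi\big(C(\mathbf s)^T+\operatorname{diag}c\big)\Pi.$$
The state of the network is a vector $y\in\mathbb Z^n$. It starts at $y=c$ and is updated by
$$a=(M+\lambda I)^{-1}\Pi y,\qquad y^+=\operatorname{round}(y-\lambda a).\tag{4.1}$$
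We will see that $y$ approximately counts the spikes that have yet to occur, and that each update moves on the order of $\lambda$ positions through the sequence. Rounding keeps the errors from accumulating.

In this chapter, $f\lesssim g$ means that $f\le(\log n)^{O(1)}g$ for large $n$, with an exponent that does not depend on $\kappa$. Set $\theta=(\log n)^{-\kappa/4}$. We take $\kappa$ so large that each quantity below that is $\lesssim\theta$ tends to zero. Until Section 4.4, we assume only that $\lambda$ is an integer with
$$\frac{1+\ell/n}{\lambda}+\frac\lambda n=O(\theta^2).\tag{4.2}$$

Let $X_0$ be the $\ell\times n$ matrix whose row $u$ indicates the neuron $s_u$. Put $X=X_0\Pi$ and $N=XX^T-I$. The rows $x_u$ of $X$ are independent and centered, with $\|x_u\|^2=1-1/n$ and covariance $\Pi/n$.

Let $V$ be the $\ell\times\ell$ matrix with ones on and below the diagonal. Then $M=X^TVX$. Since $V+V^T$ is positive semidefinite, the inverse in (4.1) exists and has norm at most $1/\lambda$.

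With $q=\lambda/(1+\lambda)$, define lower-triangular matrices $F$ and $G$ by
$$F_{u+k,u}=(1-q)q^k,\qquad G_{u+k,u}=\sqrt{1-q}\,\binom{2k}k4^{-k}q^k.$$
Then $F=(I+\lambda V^{-1})^{-1}$, and the binomial series shows that $G^2=F$. The row and column sums of $G$ are at most $1$, so $\|G\|\le1$. Since $\binom{2k}k4^{-k}\le(k+1)^{-1/2}$, its rows and columns have norm $\lesssim\lambda^{-1/2}$. In particular, $\|G\|_F^2\lesssim\ell/\lambda\lesssim\theta^2n$.

## 4.2 Interference between spikes

The matrix $N$ measures the interference between different spikes of the same neuron. We control it with three standard inequalities. In the first two, the $Z_u$ are independent and centered, with $\|Z_u\|\le b$.

- *Matrix Bernstein* [10]. For $d_1\times d_2$ matrices, let $\sigma^2$ be the larger of $\|\sum\mathbb EZ_uZ_u^T\|$ and $\|\sum\mathbb EZ_u^TZ_u\|$. Then $\|\sum Z_u\|=O(\sigma\sqrt\tau+b\tau)$ with probability at least $1-(d_1+d_2)e^{-\tau}$.
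- *Talagrand's inequality* [11]. For vectors, let $\sigma^2=\|\sum\mathbb EZ_uZ_u^T\|$. Then $\|\sum Z_u\|\le2\,\mathbb E\|\sum Z_u\|+O(\sigma\sqrt\tau+b\tau)$ with probability at least $1-e^{-\tau}$.
- *Decoupling* [12]. Let the functions $h_{uv}$ take values in a normed space, and let $(x_u')$ be an independent copy of the independent family $(x_u)$. For an absolute constant $L$,
$$\mathbb P\Big(\Big\|\sum_{u\ne v}h_{uv}(x_u,x_v)\Big\|\ge\tau\Big)\le L\,\mathbb P\Big(L\Big\|\sum_{u\ne v}h_{uv}(x_u,x_v')\Big\|\ge\tau\Big).$$

For each integer $t\ge0$, let $I_t$ be the set of positions in $(t,t+\lambda\log^2n]$.

**Lemma 4.3.** *Under (4.2), the following hold with high probability.*

1. *If $B$ is $G$ or the coordinate projection onto any $I_t$, then $\|X^TB\|\lesssim1$ and $\|GNB\|\lesssim\theta$.*
2. *Every $e\in\mathbb Z^n$ with $\|e\|^2\le\theta\lambda$ satisfies $\|GXe\|\lesssim\theta\sqrt\lambda$.*
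3. *Every $I_t$ contains $\lesssim\theta^2\lambda$ pairs of spikes from a common neuron.*

*Proof.* (1) There are polynomially many matrices $B$, and each has $\|B\|\le1$ and $\|B\|_F^2\lesssim\theta^2n$. We use matrix Bernstein with $\tau=\log^2n$ throughout. Write $B_u$ for row $u$ of $B$ and $G^u$ for column $u$ of $G$.

The sum $X^TB=\sum_ux_uB_u$ has $b\le1$ and $\sigma\lesssim1$, which proves the first bound. The same argument, applied to each normalized column of $B$, gives $\|X^TB\|_F\lesssim\|B\|_F$.

Next,
$$GNB=\sum_{u\ne v}\langle x_u,x_v\rangle G^uB_v-\tfrac1nGB.$$
After decoupling, the sum becomes
$$\sum_uG^ux_u^TZ-\sum_u\langle x_u,x_u'\rangle G^uB_u,\qquad Z:=X'^TB.$$
The second of these sums has $b\lesssim\lambda^{-1/2}$ and $\sigma^2\le1/n$. For the first, condition on $X'$, with $\|Z\|\lesssim1$ and $\|Z\|_F^2\lesssim\theta^2n$. Then $b\lesssim\lambda^{-1/2}$, and
$$\sigma^2\le\frac{\|Z\|_F^2+\|G\|_F^2\|Z\|^2}{n}\lesssim\theta^2.$$
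So both sums have norm $\lesssim\theta$.

(2) First let $e\in\{0,\pm1\}^n$ have $k$ nonzero entries. The sum $GXe=\sum_u\langle x_u,e\rangle G^u$ has $b\lesssim\lambda^{-1/2}$, $\sigma^2\le k/n$, and $\mathbb E\|GXe\|^2\lesssim\theta^2k$. Talagrand's inequality with $\tau=3k\log n$ gives
$$\|GXe\|\lesssim\theta\sqrt k+k/\sqrt\lambda,$$
simultaneously for all $k$ and all of the at most $(2n)^k$ vectors. A general $e$ is a sum of $O(\log n)$ terms $2^he^{(h)}$, where $e^{(h)}\in\{0,\pm1\}^n$ has at most $\|e\|^2/4^h$ nonzero entries. Thus $\|GXe\|\lesssim\theta\|e\|+\|e\|^2/\sqrt\lambda\lesssim\theta\sqrt\lambda$.

(3) The number of positions in $I_t$ that repeat an earlier neuron of $I_t$ is dominated by a binomial variable of mean $|I_t|^2/n$. By Chernoff bounds, this number is $\lesssim1+\lambda^2/n\lesssim\theta^2\lambda$, and each neuron occurs $\lesssim1$ times in $I_t$. ∎

## 4.3 The moving front

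**Definition 4.4.** A state $y$ has *front $t$* if $y=X_0^Tf+e$, where $\|e\|^2\le\theta\lambda$ and $f$ is a zero-one vector with $f_u=0$ for $u\le t$ and $f_u=1$ for $u>t+\lambda/10$.

The initial state has front $0$. We allow $t>\ell$, and we extend $f$ past position $\ell$ by the same rules when convenient.

**Proposition 4.5.** *Assume the conclusions of Lemma 4.3. If $y$ has front $t$, then $y^+$ has a front $t'$ with $\lambda/2\le t'-t\le\lambda$. Moreover, $VXa=Ff+\psi$, where*
$$\|\psi\|\lesssim\theta\sqrt\lambda\qquad\text{and}\qquad\|\psi\|_\infty\lesssim\theta.$$

*Proof.* Put $\varphi=VXa$. By (4.1),
$$\lambda a=X^T(f-\varphi)+\Pi e.\tag{4.3}$$
Multiplying by $X$ gives $\lambda V^{-1}\varphi=(I+N)(f-\varphi)+Xe$. With $g=f-Ff$ and $\psi=\varphi-Ff$, this becomes $\psi=F(Ng-N\psi+Xe)$. Writing $\psi=Gz$, we obtain
$$z=GNg-GNGz+GXe.$$
The entries of $g$ have size at most $1$, and outside $I_t$ they are $n^{-\omega(1)}$. So Lemma 4.3 gives $\|GNg\|+\|GXe\|\lesssim\theta\sqrt\lambda$ and $\|GNG\|\le1/2$. It follows that $\|z\|\lesssim\theta\sqrt\lambda$. This proves both bounds on $\psi$, and it also gives $\|X^T\psi\|\lesssim\theta\sqrt\lambda$.

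Substituting into (4.3), we find
$$y-\lambda a=X_0^TFf+X^T\psi+\gamma\mathbf 1,\qquad\gamma=\frac1n\Big(\sum_ug_u+\sum_ie_i\Big).\tag{4.4}$$
Since $e$ is an integer vector, $|\gamma|\lesssim\lambda/n\lesssim\theta^2$.

Consider the profile $Ff$. It vanishes up to $t$, and it is at most $1/10$ up to $t_1=\lfloor t+\lambda/10\rfloor$. For $u\ge t_1$,
$$1-(Ff)_u=\big(1-(Ff)_{t_1}\big)q^{u-t_1}.$$
Thus the uncertain entries of $f$ only translate the later part of the profile. Let $t'$ be the last integer at which the profile is at most $0.49$. Then $\lambda/2\le t'-t\le\lambda$, and the profile is at least $0.51$ beyond $t'+\lambda/10$.

Call neuron $i$ ordinary if it has at most one spike in $I_t$ and $|(X^T\psi)_i|\le1/200$. For such a neuron, (4.4) shows that $y_i^+$ is its number of spikes after $I_t$, plus a digit $0$ or $1$ if it has a spike $u\in I_t$. This digit is $0$ if $u\le t'$, and it is $1$ if $u>t'+\lambda/10$. Let $f'_u$ be this digit, and put $f'_u=\mathbf 1_{\{u>t'\}}$ at all other positions.

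The error $e'=y^+-X_0^Tf'$ vanishes on ordinary neurons. For any other neuron, $|e_i'|$ is at most $1+|(X^T\psi)_i|$ plus its number of spikes in $I_t$. By Lemma 4.3(3),
$$\|e'\|^2\lesssim\|X^T\psi\|^2+\theta^2\lambda\lesssim\theta^2\lambda.$$
Hence $\|e'\|^2\le\theta\lambda$, and $y^+$ has front $t'$. ∎

## 4.4 Reading out the spikes

The network may be wrong about a few neurons at each step. To locate *every* spike, we run it on some of the neurons and use it as a clock for the others.

*Proof of Theorem 4.2.* Take $\lambda=\lceil m(\log n)^{\kappa/2}\rceil$. Split the neurons into three groups of nearly equal size, and choose one group, of size $n_0$, as the clock. With high probability, every interval of $L$ positions contains $Ln_0/n\pm\sqrt L\log n$ clock spikes. Condition on a set of clock positions with this property.

The restriction of $\mathbf s$ to the clock neurons is a uniform sequence, say of length $\ell_0$. It satisfies (4.2), and its matrix is a submatrix of $C(\mathbf s)$. Run (4.1) on it for $\lceil2\ell_0/\lambda\rceil$ steps. With high probability the states have fronts $0=t_0<t_1<\cdots$, with increments at most $\lambda$, and the last front is at least $\ell_0$.

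Fix a step, with state $y$, front $t$, and vectors $a,f,\psi$ as in Proposition 4.5. For a non-clock spike $b$, let $u(b)$ be the number of clock spikes before it. For each non-clock neuron $i$, we can compute
$$\sigma_i:=\sum_{j\text{ clock}}a_jc_{ji}=\Phi_i+\sum_{b\in i}\psi_{u(b)},\qquad\Phi_i:=\sum_{b\in i}(Ff)_{u(b)}.$$
Here entries with index $0$ are zero.

Given the clock sequence, the neurons at the other positions are independent and uniform. Each value of $u(b)$ occurs $\lesssim1$ times. So the last sum in $\sigma_i$ has independent terms of size $\lesssim\theta$, variance $\lesssim\|\psi\|^2/n\lesssim\theta^2$, and a mean that does not depend on $i$. Bernstein's inequality gives
$$\sigma_i-\bar\sigma=\Phi_i-\bar\Phi+o(1)$$
for all neurons and all steps, with high probability. Bars denote averages over neurons.

Both $\bar\Phi$ and $\bar y$ differ from $(\ell_0-t)_+/n_0$ by $\lesssim(\lambda+\sqrt\ell)/n\lesssim\theta^2$. Therefore the computable integer
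$$p_i:=\operatorname{round}(\sigma_i-\bar\sigma+\bar y)$$
equals $\operatorname{round}(\Phi_i+o(1))$. The shape of $Ff$ now implies
$$|\{b\in i:u(b)>t+\lambda\log^2n\}|\le p_i\le|\{b\in i:u(b)>t\}|.$$

Stamp the $k$-th spike $b$ of neuron $i$ with the first step $h$ at which $p_i\le c_i-k$. Then
$$u(b)-\lambda\log^2n\le t_h\le u(b)+\lambda.$$
So the stamps strictly and correctly order any two non-clock spikes that are at least $10\lambda\log^2n$ positions apart in $\mathbf s$.

Repeat the procedure with each of the three groups as the clock. Any two spikes lie outside at least one group, and we compare them using the first such clock. Estimate the position of a spike as one plus the number of spikes judged to be strictly earlier. The error is at most $10\lambda\log^2n\le m(\log n)^\kappa$.

There are polynomially many steps of rational linear algebra. Since $\|\lambda a\|\le\|y\|$, all numbers have polynomial bit length. ∎

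## 4.5 Exact positions

For shorter sequences, a second look at the matrix resolves almost all of the remaining uncertainty.

**Corollary 4.6.** *Let $n\le\ell\le n^{3/2}/(\log n)^{\kappa+1}$, and let $\mathbf s$ be uniform on $[n]^\ell$. From $C(\mathbf s)$ one can compute in polynomial time a sequence that, with high probability, agrees with $\mathbf s$ in all but $o(\ell)$ positions.*

*Proof.* Let $\Delta=\lceil4m(\log n)^\kappa\rceil$, so that $\Delta^2=o(n)$. When the algorithm of Theorem 4.2 succeeds, we know the order of any two spikes whose estimates differ by more than $\Delta/2$. All other pairs are at most $\Delta$ positions apart. If two distinct neurons $i,j$ have only one such unresolved pair, then $c_{ij}$ determines its order. Output any ordering of the spikes that extends the transitive closure of these comparisons. A spike that is comparable to all others is placed correctly. By Markov's inequality, it suffices to show that each fixed position $u$ has this property with probability $1-o(1)$.

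Let $h=\lceil\log n\rceil$, and let $J$ be the set of positions other than $u$ within distance $h$ of $u$. First reveal the neurons outside $J$. For $v\notin J$ with $|v-u|\le\Delta$, let $S_v$ be the set of neurons revealed within distance $\Delta$ of some revealed spike of $s_v$. With high probability all counts are at most $m\log n$. Then $|S_v|\le\gamma n$, where $\gamma=O(\Delta m\log n/n)=o(1/h)$.

Now reveal $J$. Outside events of total probability $O(\Delta^2/n+h\gamma+\Delta\gamma^h)=o(1)$, the following hold:

- the neurons within distance $2\Delta$ of $u$ are distinct;
- no neuron in $J$ belongs to $S_u$;
- for each $v\ne u$ as above, some $w\in J$ between $u$ and $v$ has $s_w\notin S_v$.

Given the first property, the condition $s_w\notin S_v$ implies that $v,w$ is the only pair of spikes of $s_v,s_w$ within distance $\Delta$. Its order is therefore known. The second property then makes $u$ comparable to every position in $J$. The third extends this by transitivity to every remaining $v$ within distance $\Delta$, and more distant spikes were already ordered. ∎

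Theorem 2.4 bounds the size of a typical bias class up to $n^2/4$ spikes, but it does not show that the members of the class are close to one another. Theorem 4.2 locates the spikes, but it stops a power of $\log n$ short of the threshold. This leaves the following question.

**Question 4.7.** For fixed $\epsilon>0$ and $\ell\le(\frac14-\epsilon)n^2$, can almost every spike of a uniformly random sequence be located to within $n^{o(1)}$ positions from its bias matrix? Can this be done in polynomial time?
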